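# Growth Rates and the Power of Oracles for Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Jain, Martin, Sharma and Stephan proved that an oracle $E$ is maximal for clustering uniformly recursively enumerable classes iff $E\ge_T K$ and $E'\ge_T K''$. This paper extends their theorem to a characterization of the clustering power of every oracle. A set of oracles consists of exactly those which cluster some fixed class iff it consists of exactly those which compute an eventual upper bound for some fixed function approximable from below. Hence an oracle helps only through the growth of the functions it computes.

This yields a characterization of all trivial oracles, previously available only below $K$. An oracle $E$ is trivial iff every $\Sigma^0_3$-family of recursive functions which is dominated by an $E$-recursive function is dominated by a recursive function. Explicit criteria for an arbitrary oracle to be at least as powerful as $E$ are given when $E$ is Turing comparable with $K$, 1-generic or 2-random. All hyperimmune-free oracles are trivial, and a 2-random oracle is trivial iff it is weakly 2-random relative to $K$. These results also hold for learning uniformly recursively enumerable classes from positive data.

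**Keywords.** Inductive inference, clustering, oracle, domination, genericity, algorithmic randomness.

## 1 Introduction

This paper asks what an oracle contributes to clustering from positive data. Four topics are treated:

1. the sets of oracles which cluster a given class;
2. the oracles which never help;
3. the comparison of oracles above and below the halting problem;
4. the power of generic and random oracles.

The model is due to Case, Jain, Martin, Sharma and Stephan [5] and builds on Gold's identification in the limit [11]. A machine reads an enumeration of a finite disjoint union of sets from a given class. It has to settle on a decomposition of this union into members of the class.

Oracles were first studied for the learning of arbitrary classes. For function learning, Adleman and Blum [1] found the strongest oracles, and Slaman and Solovay [16] found the useless ones; see also [10]. For learning from text, Jain and Sharma [12] showed that there is no strongest oracle. Kummer and Stephan [14] related learning power to Turing reducibility and characterized the useless oracles. Domination arguments are already an important tool in this line of work.

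For uniformly recursively enumerable (r.e.) classes, de Jongh and Kanazawa [7] characterized learnability without oracles, and Beros [3] determined its arithmetical complexity. The closest earlier results on oracles, and to my knowledge the strongest, are Proposition 4.3, Proposition 4.4 and Example 4.5 of [5]:

- $E$ is maximal iff $E\ge_T K$ and $E'\ge_T K''$;
- a nonrecursive $E\le_T K$ is trivial iff it has 1-generic degree;
- every 2-generic oracle is trivial.

They describe the top of the ordering of oracles and a part of its bottom. The results below concern the whole ordering.

1. Theorem 3.1 shows that, with respect to oracles, clustering problems are the same as *bounding problems*. Such a problem asks for an eventual upper bound on a function approximable from below. This gives a criterion for comparing any two oracles. It also shows that oracles whose functions have the same growth have the same clustering power, which fails for arbitrary classes.

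2. Theorem 4.2 characterizes the trivial oracles, with no restriction on their Turing degree, by domination of families of recursive functions.

3. Section 5 makes the comparison explicit for $E$ comparable with $K$. For instance, if $K\le_T E\le_T K'$, then $F$ clusters everything that $E$ does iff $F\ge_T K$ and $F'\ge_T E'$. The maximality theorem of [5] corresponds to the case $E=K'$. The criterion found for $E\le_T K$ also describes the ordering of all oracles for clustering in the general sense.

4. Section 6 gives one comparison criterion for both 1-generic and 2-random oracles. It then identifies the trivial 2-random oracles. In particular, almost every oracle is trivial.

## 2 The Basic Model

Background on recursion theory and randomness can be found in [9].

**Basic Notation 2.1.** The partial recursive functions are $\varphi_0,\varphi_1,\ldots$ and their domains are $W_0,W_1,\ldots$; a superscript indicates an oracle. The halting problem is $K$, the jump of $E$ is $E'$, and $E$ is *high* if $E'\ge_T K'$. Tuples and strings are identified with numbers by recursive bijections. An additional subscript $s$ on an r.e. set denotes the finite part enumerated by stage $s$.

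The notation $\eta\preceq X$ means that $\eta$ is a prefix of $X$, not necessarily a proper one. For an oracle machine $\Phi$, the notation $\Phi^\eta(x){\downarrow}$ means that the computation halts with all queries answered by the binary string $\eta$.

A function $g$ *majorizes* $f$ if $g(x)\ge f(x)$ for all $x$. It *dominates* $f$ if this holds for all but finitely many $x$, and it dominates a family if it dominates every member.

Given an $X$-recursive enumeration of a set $C$, its *entry function* maps $i\in C$ to the stage at which $i$ is enumerated and maps $i\notin C$ to $0$. This function is recursive in $C\oplus X$. Any function majorizing it computes $C$ relative to $X$.

**Definition 2.2.** A *class* is a uniformly r.e. family $S=\{A_0,A_1,\ldots\}$ of nonempty subsets of $\mathbb N$. A *task* is a finite nonempty set $I$ such that the $A_i$ with $i\in I$ are pairwise disjoint. Put $A_I=\bigcup_{i\in I}A_i$. A *text* for $L$ is an infinite sequence with range $L$.

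Following [5], $E$ *clusters* $S$ if some total $E$-recursive function on finite sequences converges, for every task $I$ and on every text for $A_I$, to a task $J$ with $A_J=A_I$. Similarly, $E$ *learns* $S$ if some such function converges, for every $i$ and on every text for $A_i$, to a $j$ with $A_j=A_i$.

Write $E\sqsubseteq F$ if $F$ clusters every class which $E$ clusters. An oracle $E$ is *trivial* if $E\sqsubseteq\emptyset$ and *maximal* if $F\sqsubseteq E$ for all $F$.

A sequence $\sigma\in L^*$ is *stabilizing* for $M$ and $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau\in L^*$. If $M$ succeeds on all texts for $L$, then a stabilizing sequence exists, and $M$ gives a correct hypothesis for $L$ on every stabilizing sequence [4]. If moreover $M\le_T E$, then $E'$ can find such a sequence from an r.e. index of $L$.

**Definition 2.3.** A *bounding problem* is a function $w:\mathbb N^3\to\mathbb N\cup\{\infty\}$ for which the relation $y<w(i,n,j)$ is r.e. A *solution* is a function $g:\mathbb N^3\to\mathbb N$ such that

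$$(\forall i)\,(\exists m)\,(\forall n\ge m)\,(\forall j)\ [\,g(i,n,j)\ge w(i,n,j)\,].$$

The *threshold function* of $g$ maps $i$ to the least such $m$. An oracle *solves* $w$ if it computes a solution.

The threshold function of an $E$-recursive solution is $E'$-recursive, since the failure of a proposed $m$ is r.e. in $E$. The following converse will be used repeatedly.

**Proposition 2.4.** *Suppose that $b,e$ are $E'$-recursive functions such that $\varphi^E_{e(i)}(n,j){\downarrow}\ge w(i,n,j)$ for all $i,j$ and all $n\ge b(i)$. Then $E$ solves $w$.*

**Proof.** By the Limit Lemma, $b$ and $e$ have $E$-recursive approximations $b_s$ and $e_s$. To compute $g(i,n,j)$, find the first $s\ge n$ such that $b_s(i)>n$ or $\varphi^E_{e_s(i)}(n,j)$ halts within $s$ steps. Output the value of this computation if it has halted, and output $0$ otherwise.

If $n<b(i)$, the first alternative holds for large $s$. If $n\ge b(i)$, the second does. So $g$ is total. Now let $n\ge b(i)$ be beyond the stage at which $b_s(i)$ and $e_s(i)$ settle. Then $g(i,n,j)=\varphi^E_{e(i)}(n,j)$ for all $j$. Hence $g$ is a solution. ∎

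## 3 Clustering and Bounding Problems

The first main result shows that an oracle is needed only as a source of time bounds. Its proof starts from an idea of Angluin [2] and of de Jongh and Kanazawa [7]: a conjecture is supported by one finite set and can be rejected by others. The additional point is that the rejecting sets can be taken to be initial parts of the given enumerations. Enumerating for too long then does no harm.

**Theorem 3.1.** *For a set $\mathcal X$ of oracles the following statements are equivalent:*

(a) *there is a class which is clustered by exactly the oracles in $\mathcal X$;*

(b) *there is a class which is learned by exactly the oracles in $\mathcal X$;*

(c) *there is a bounding problem which is solved by exactly the oracles in $\mathcal X$.*

**Proof.** The implications from (a) and (b) to (c) are proved together. For clustering, list the finite nonempty sets effectively as $I_0,I_1,\ldots$, and let $B_i=A_{I_i}$ and $Q=\{i:I_i\text{ is a task}\}$. For learning, let $B_i=A_i$ and $Q=\mathbb N$. In both cases the complement of $Q$ is r.e. A successful machine must converge, on every text for a set $B_l$ with $l\in Q$, to an $i\in Q$ with $B_i=B_l$.

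**The Bounding Problem.** Write $j=\langle k,x,t\rangle$. Call $(i,n,j)$ *valid* if

$$i,k\in Q,\qquad B_{i,n}\subseteq B_{k,t},\qquad x\in(B_{i,t}-B_k)\cup(B_{k,t}-B_i).$$

The invalid triples form an r.e. set. A triple is *refuted by stage $s$* if it has entered this set by stage $s$. For $i,k\in Q$,

$$(\exists x,t)\,[(i,n,\langle k,x,t\rangle)\text{ is valid}]\iff B_{i,n}\subseteq B_k\ \text{ and }\ B_k\ne B_i. \tag{1}$$

Let $w(i,n,j)$ be the least $s$ such that $(i,n,j)$ is refuted by stage $s$ or $B_{k,s}\not\subseteq B_i$. If there is no such $s$, let $w(i,n,j)=\infty$. Both alternatives persist as $s$ grows, so

$$s\ge w(i,n,j)\iff (i,n,j)\text{ is refuted by stage }s\ \text{ or }\ B_{k,s}\not\subseteq B_i. \tag{2}$$

The negation of the right side is r.e. Thus $w$ is a bounding problem.

**From a Machine to a Solution.** Let $M\le_T E$ be successful. Given $i$, use $E'$ to decide whether $i\in Q$. If $i\notin Q$, put $b(i)=0$ and take the program which outputs a stage by which $(i,n,j)$ is refuted.

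If $i\in Q$, use $E'$ to find a stabilizing sequence $\sigma$ for $M$ and $B_i$, and a number $b(i)$ with $\sigma\in B_{i,b(i)}^*$. Take the $E$-program which on input $(n,j)$ outputs the first $s$ such that

- $(i,n,j)$ is refuted by stage $s$, or
- $M(\sigma\tau)\ne M(\sigma)$ for some $\tau\in B_{k,s}^*$ of length at most $s$.

In the second case $\tau\notin B_i^*$. So by (2) every output is at least $w(i,n,j)$.

The program halts on invalid triples. If the triple is valid and $n\ge b(i)$, then $k\in Q$, $\sigma\in B_k^*$ and $B_k\ne B_i$. As $M(\sigma)$ is incorrect for $B_k$, the sequence $\sigma$ is not stabilizing for $B_k$, and the program halts again. By Proposition 2.4, $E$ solves $w$.

**Algorithm N.** Conversely, let $g\le_T E$ be a solution. On an input of length $s$ with range $D$, search for the least $\langle i,n\rangle\le s$ satisfying the following conditions:

1. $i$ has not entered the complement of $Q$ by stage $s$;
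2. $B_{i,n}\subseteq D$;
3. for each $j=\langle k,x,t\rangle\le s$, either $(i,n,j)$ is refuted by stage $g(i,n,j)$ or $B_{k,g(i,n,j)}\not\subseteq D$.

Output $i$ if such a pair exists, and output $0$ otherwise.

**Verification.** Fix a text for $B_l$ with $l\in Q$. For a fixed pair, each condition changes its truth value at most once. In the limit the conditions say that $i\in Q$, that $B_{i,n}\subseteq B_l$, and that Condition 3 holds for all $j$ with $B_l$ in place of $D$.

By (2), the pair $(l,n)$ satisfies these limit conditions for large $n$. So $N$ converges to the first component of the least pair $(i,n)$ which satisfies them. Suppose that $B_i\ne B_l$. By (1) there is a valid triple $(i,n,j)$ with $j=\langle l,x,t\rangle$. This triple is never refuted, and $B_{l,g(i,n,j)}\subseteq B_l$. This contradicts the third limit condition. Hence $B_i=B_l$ and $N$ is successful.

**The Class of a Bounding Problem.** It remains to derive (a) and (b) from (c). Let $w$ be any bounding problem and write $[i,n,j,y]=1+\langle i,n,j,y\rangle$. Let $S$ consist of the sets

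$$\begin{aligned}
L_i&=\{0\}\cup\{[i,n,j,y]: n,j,y\in\mathbb N,\ y\le w(i,n,j)\},\\
L_{i,n,j}&=\{0\}\cup\{[i,m,k,y]\in L_i:m<n\}\cup\{[i,n,j,y]:y\in\mathbb N\}.
\end{aligned}$$

These sets are uniformly r.e. They all contain $0$, so tasks are singletons and clustering $S$ is the same as learning $S$. Also $L_{i,n,j}\ne L_i$, because $[i,n+1,0,0]$ belongs only to the latter.

Suppose that $g\le_T E$ solves $w$. Once a nonzero datum has appeared, a learner reads off $i$ and the largest second coordinate $n$ seen so far. If some datum $[i,n,j,y]$ with this $n$ has $y>g(i,n,j)$, it conjectures $L_{i,n,j}$ for the least such $j$. Otherwise it conjectures $L_i$.

On a text for $L_{i,n,j}$, the largest second coordinate settles at $n$ and a datum with $y>g(i,n,j)$ appears. So the learner converges correctly. On a text for $L_i$, the largest second coordinate tends to infinity. Once it passes the threshold of $g$ at $i$, the conjecture is always $L_i$.

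Conversely, let $M\le_T E$ learn $S$. Using $E'$, find a stabilizing sequence $\sigma$ for $L_i$ and a number $b(i)$ above all second coordinates occurring in $\sigma$. For $n\ge b(i)$ one has $\sigma\in L_{i,n,j}^*$. So an $E$-recursive search finds a $\tau\in L_{i,n,j}^*$ with $M(\sigma\tau)\ne M(\sigma)$. This $\tau$ contains an element outside $L_i$, which must have the form $[i,n,j,y]$ with $y>w(i,n,j)$. Thus the largest last coordinate in $\tau$ bounds $w(i,n,j)$, and Proposition 2.4 applies. ∎

**Property 3.2.** *For all oracles $E,F$ the following statements are equivalent: $E\sqsubseteq F$; $F$ learns every class which $E$ learns; $F$ solves every bounding problem which $E$ solves. They hold whenever every $E$-recursive function is majorized by an $F$-recursive function.*

The last assertion follows because a function majorizing a solution is itself a solution.

**Example 3.3.** *Every hyperimmune-free oracle is trivial. In particular, some trivial oracle is not recursive in any 1-generic set.*

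**Proof.** An oracle is hyperimmune-free if every function it computes has a recursive majorant, so Property 3.2 gives the first statement. Some hyperimmune-free oracle computes a diagonally nonrecursive function [13], whereas no 1-generic set does [8]. ∎

## 4 Trivial Oracles

A bounding problem may have infinite values, and its finite values may grow faster than every recursive function. This section shows that neither feature is needed to test whether an oracle is useful. Families of recursive functions suffice.

**Definition 4.1.** A *$\Sigma^0_3$-family* is a family $\{\varphi_e:e\in P\}$, where $P$ is a $\Sigma^0_3$ set containing only programs of total functions.

**Theorem 4.2.** *For every oracle $E$ the following statements are equivalent:*

(a) *$E$ is trivial for clustering;*

(b) *every class which $E$ learns is learnable without an oracle;*

(c) *every $\Sigma^0_3$-family which is dominated by an $E$-recursive function is dominated by a recursive function.*

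**Proof.** By Property 3.2, each of (a) and (b) says that every bounding problem solved by $E$ has a recursive solution. It is shown that this is equivalent to (c).

**From a Family to a Problem.** Let $\{\varphi_e:e\in P\}$ be a $\Sigma^0_3$-family. Choose a recursive $p$ such that $e\in P$ iff $W_{p(e,c)}$ is infinite for some $c$. Define the bounding problem

$$w(\langle e,c\rangle,n,j)=\begin{cases}\varphi_e(n)&\text{if }\varphi_e(n){\downarrow}\text{ and }|W_{p(e,c)}|>n;\\ 0&\text{otherwise.}\end{cases}$$

If $W_{p(e,c)}$ is finite, these values are $0$ for all large $n$. Otherwise $e\in P$ and the values are those of $\varphi_e$.

So if $d$ dominates the family, then $g(i,n,j)=d(n)$ solves $w$. If $g$ solves $w$, then $d(n)=\max_{i\le n}g(i,n,0)$ dominates the family. Hence (a) implies (c).

**From a Problem to a Family.** Let $w$ be a bounding problem. Regard $w$ and its solutions as functions of the code $x=\langle i,n,j\rangle$. For each pair $e,i$, generate a sequence $x_0<x_1<\cdots$ as follows. The term $x_r$ is the first code $x=\langle i,n,j\rangle$ found by a dovetailed search such that

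- $x$ exceeds all earlier terms and $n\ge r$;
- $\varphi_e(x){\downarrow}<w(x)$.

These conditions are r.e. If a search never ends, the sequence is finite.

To compute $\psi_{e,i}(x)$, generate the sequence until a term at least $x$ appears. Then output $\varphi_e(x)+1$ if $x$ is a term, and output $0$ otherwise. The functions $\psi_{e,i}$ are uniformly partial recursive, and $\psi_{e,i}$ is total iff its sequence is infinite. Let $\mathcal R$ consist of the total $\psi_{e,i}$. Their programs form the image of a $\Pi^0_2$ set under a recursive function, so $\mathcal R$ is a $\Sigma^0_3$-family.

**Verification.** First, every solution $g$ of $w$ dominates $\mathcal R$. Indeed, let $b$ be its threshold function and let $\psi_{e,i}$ be total. This function vanishes outside its sequence, and for $r\ge b(i)$,

$$\psi_{e,i}(x_r)=\varphi_e(x_r)+1\le w(x_r)\le g(x_r).$$

Second, every total $\varphi_e$ which dominates $\mathcal R$ solves $w$. If it did not, there would be an $i$ such that for infinitely many $n$ some $j$ satisfies $\varphi_e(\langle i,n,j\rangle)<w(i,n,j)$. Then all searches for the pair $e,i$ would succeed. So $\psi_{e,i}$ would belong to $\mathcal R$ and exceed $\varphi_e$ infinitely often, a contradiction.

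Now assume (c) and let $E$ solve $w$. By the first observation and (c), a recursive function dominates $\mathcal R$. By the second, this function solves $w$. ∎

**Remark 4.3.** Martin [15] showed that every high oracle computes a function dominating all recursive functions. So every high oracle solves the problems in the first half of the proof. Consequently, if an oracle helps with any class, it helps with a class which all high oracles cluster.

If $E'\le_T K'$, the reference to $\Sigma^0_3$ sets can be dropped. For $g\le_T E$, the programs of the recursive functions dominated by $g$ then form a set r.e. in $K'$, hence a $\Sigma^0_3$ set. Such an $E$ is therefore trivial iff, for every $g\le_T E$, a single recursive function dominates all recursive functions which $g$ dominates.

## 5 Oracles Comparable with the Halting Problem

Above $K$, all finite values of a bounding problem can be computed. The remaining difficulty is to find thresholds beyond which no infinite values occur. The next definition measures this difficulty.

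**Definition 5.1.** For $k\in\{2,3\}$, a *$\Sigma^0_k$-height* is a function $h:\mathbb N\to\mathbb N$ for which the relation $n<h(i)$ is $\Sigma^0_k$. Let $H_k(E)$ be the set of those $\Sigma^0_k$-heights which are majorized by an $E'$-recursive function.

The entry function of a $K$-recursive enumeration is a $\Sigma^0_2$-height, and that of a $K'$-recursive enumeration is a $\Sigma^0_3$-height.

**Proposition 5.2.** *If $E\sqsubseteq F$, then $H_2(E)\subseteq H_2(F)$. If in addition $E\ge_T K$, then $F\ge_T K$ and $H_3(E)\subseteq H_3(F)$.*

**Proof.** For a $\Sigma^0_2$-height $h$, choose a recursive $R$ such that

$$n<h(i)\iff(\exists j)(\forall s)\,R(i,n,j,s).$$

Let $w(i,n,j)$ be the least $s$ for which $R(i,n,j,s)$ fails, or $\infty$ if there is none. The threshold function of any solution majorizes $h$. Conversely, for $n\ge h(i)$ the value $w(i,n,j)$ can be found by a recursive search. By Proposition 2.4, an oracle $X$ solves $w$ iff $h\in H_2(X)$. Property 3.2 gives the first claim.

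Now let $E\ge_T K$. If $c$ is the entry function of $K$, the problem $w(i,n,j)=c(j)$ is solved by exactly the oracles above $K$. Hence $F\ge_T K$.

For a $\Sigma^0_3$-height $h$, choose a recursive $p$ such that $n<h(i)$ iff $W_{p(i,n,j)}$ is infinite for some $j$. Put $w(i,n,j)=|W_{p(i,n,j)}|$. Again every threshold function majorizes $h$, and the finite values of $w$ can be found using $K$. So an oracle $X\ge_T K$ solves $w$ iff $h\in H_3(X)$. ∎

**Proposition 5.3.** *Let $E\ge_T K$. For every oracle $F$,*

$$E\sqsubseteq F\iff F\ge_T K\ \wedge\ H_3(E)\subseteq H_3(F).$$

*If moreover $E\le_T K'$, then*

$$E\sqsubseteq F\iff F\ge_T K\ \wedge\ F'\ge_T E'.$$

**Proof.** One direction of the first equivalence is Proposition 5.2. For the other, let $E$ solve $w$ with threshold function $b$. Let $h(i)$ be the least $m$ such that $w(i,n,j)$ is finite for all $n\ge m$ and all $j$. Then $h\le b$ and

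$$m<h(i)\iff(\exists n\ge m)(\exists j)(\forall y)\,[y<w(i,n,j)].$$

So $h\in H_3(E)\subseteq H_3(F)$. Thus $F'$ computes a majorant of $h$, and $F\ge_T K$ finds the finite values of $w$. By Proposition 2.4, $F$ solves $w$.

Now let $K\le_T E\le_T K'$. Clearly $F'\ge_T E'$ implies $H_3(E)\subseteq H_3(F)$. For the converse, consider the entry functions of a $K$-recursive enumeration of $K'$ and of a $K'$-recursive enumeration of $E'$. Both lie in $H_3(E)$, because $E'\ge_T K'$. So $F'$ computes majorants of both. From the first it computes $K'$, and then from the second it computes $E'$. ∎

The first paragraph of this proof derives $E\sqsubseteq F$ without using $E\ge_T K$. Since every $\Sigma^0_3$-height is $K''$-recursive, it follows that $K'$ is maximal. Taking $E=K'$ in the second equivalence now gives [5, Proposition 4.3].

Below $K$ a different condition is needed. Its second clause is a uniform, relativized variant of the condition used by Chong and Downey [6] in their study of sets recursive in 1-generic sets.

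**Definition 5.4.** Regard each $W_d$ as a set of binary strings, and say that $E$ *avoids* $W_d$ if no prefix of $E$ is in $W_d$. Write $E\trianglelefteq F$ if

- $E'\le_T F'$, and
- there is an $F'$-recursive function $f$ such that, whenever $E$ avoids $W_d$, the set $W^F_{f(d)}$ contains all prefixes of $E$ and is disjoint from $W_d$.

**Proposition 5.5.** *If $E\trianglelefteq F$, then $E\sqsubseteq F$. For $E\le_T K$ and arbitrary $F$ the converse also holds.*

**Proof.** Let $E\trianglelefteq F$ and let $\Phi^E$ solve $w$ with threshold function $b$. The sets

$$U_{i,m}=\{\eta:(\exists n\ge m)(\exists j)\,[\Phi^\eta(i,n,j){\downarrow}<w(i,n,j)]\} \tag{3}$$

are uniformly r.e., and $E$ avoids $U_{i,b(i)}$. Using $F'$, compute $b(i)$ and an index of an $F$-r.e. set $T$ which contains all prefixes of $E$ and is disjoint from $U_{i,b(i)}$. On input $(n,j)$, search for an $\eta\in T$ with $\Phi^\eta(i,n,j){\downarrow}$ and output that value. The search ends, and for $n\ge b(i)$ the output is at least $w(i,n,j)$. So $F$ solves $w$ by Proposition 2.4.

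**Converse Direction.** Let $E\le_T K$ and $E\sqsubseteq F$. The set $E'$ is r.e. in $K$. Its entry function lies in $H_2(E)\subseteq H_2(F)$, so $E'\le_T F'$.

Fix a recursive approximation $E_0,E_1,\ldots$ of $E$. Let $u(\eta,t)$ be the least $s\ge t$ with $\eta\not\preceq E_s$, or $\infty$ if there is none. Define the bounding problem

$$w(d,n,\langle\eta,t\rangle)=\begin{cases}u(\eta,t)&\text{if }\eta\in W_d\text{ and no prefix of }\eta\text{ is in }W_{d,n};\\0&\text{otherwise.}\end{cases}$$

Consider the total $E$-recursive function which has value $0$ if $\eta\preceq E$ and value $u(\eta,t)$ otherwise. It can fall below $w$ only if $\eta\preceq E$, $\eta\in W_d$ and no prefix of $\eta$ is in $W_{d,n}$. If $E$ avoids $W_d$, this never happens. Otherwise it cannot happen once $W_{d,n}$ contains the shortest prefix of $E$ belonging to $W_d$. Thus $E$ solves $w$.

Hence there is a solution $g\le_T F$. Given $d$, use $F'$ to compute its threshold $n$ at $d$. Let $W^F_{f(d)}$ consist of the strings $\eta$ which have no prefix in $W_{d,n}$ and satisfy

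$$(\exists t)\ [\,g(d,n,\langle\eta,t\rangle)<u(\eta,t)\,].$$

No such string is in $W_d$, by the choice of $n$. If $E$ avoids $W_d$, every $\eta\preceq E$ is included, since $u(\eta,t)=\infty$ for large $t$. So $E\trianglelefteq F$. ∎

A collection of nonempty r.e. sets, not necessarily uniformly r.e., is *clustered in the general sense* if the requirement of Definition 2.2 is met with hypotheses consisting of $W$-indices of members of the collection [5, Definition 3.8]. For this notion the restriction $E\le_T K$ is unnecessary. The next result extends the description of the extreme cases in [5, Remark 4.2], which builds on [10, 12, 14].

**Proposition 5.6.** *For all oracles $E,F$, one has $E\trianglelefteq F$ iff $F$ clusters in the general sense every collection which $E$ clusters in the general sense.*

**Proof.** Let $E\trianglelefteq F$ and let $M^E$ be a clusterer. Put $J_\sigma=M^E(\sigma)$ and $L_\sigma=\bigcup_{e\in J_\sigma}W_e$. Call $\sigma$ *good* if $M^E(\sigma\tau)=J_\sigma$ for all $\tau\in L_\sigma^*$. The oracle $F'$ computes $J_\sigma$ and decides whether $\sigma$ is good. For good $\sigma$, the oracle $E$ avoids the r.e. set

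$$\{\eta:(\exists\tau\in L_\sigma^*)\,[M^\eta(\sigma\tau){\downarrow}\ne J_\sigma]\}.$$

Let $T_\sigma$ be the corresponding $F$-r.e. set supplied by Definition 5.4, and put

$$R_\sigma=\{\tau:(\exists\eta\in T_\sigma)\,[M^\eta(\sigma\tau){\downarrow}\ne J_\sigma]\}.$$

An $F$-r.e. index of $R_\sigma$ can be found using $F'$. This set is disjoint from $L_\sigma^*$ and contains every $\tau$ with $M^E(\sigma\tau)\ne J_\sigma$.

The new clusterer uses $F$-recursive approximations to all this information. After $s$ data with range $D$, it inspects the first $s$ finite sequences. It selects the first $\sigma\in D^*$ among them which currently appears good and for which no member of $D^*$ has appeared in $R_\sigma$ within $s$ steps. It outputs the current guess for $J_\sigma$, or a default value if no sequence is selected.

On a text for a target union $L$, the test applied to each $\sigma$ eventually settles. A stabilizing sequence for $M^E$ and $L$ has $L_\sigma=L$ and passes in the limit. Every sequence passing in the limit is stabilizing for $M^E$ and $L$. So the new clusterer converges to a correct hypothesis.

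**Converse Direction.** By [5, Remark 4.2], there is a collection which an oracle $X$ clusters in the general sense iff $E'\le_T X'$. Hence $E'\le_T F'$.

For every $d$ such that $E$ avoids $W_d$, take the set

$$C_d=\{0,2d+1\}\cup\{2\eta+2:\eta\in W_d\}$$

and all sets $C_d\cup\{2\eta+2\}$ with $\eta\preceq E$. Here strings are identified with their codes. No two of these sets are disjoint. The oracle $E$ clusters them by reading off $d$ and watching for a datum $2\eta+2$ with $\eta\preceq E$.

Let $N\le_T F$ be a clusterer for this collection. Using $F'$, decide whether $E$ avoids $W_d$ and, if so, find a stabilizing sequence $\sigma$ for $N$ and $C_d$. The $F$-r.e. set

$$\{\eta:(\exists\tau\in(C_d\cup\{2\eta+2\})^*)\,[N(\sigma\tau)\ne N(\sigma)]\}$$

contains every prefix of $E$ and no member of $W_d$, as required. ∎

## 6 Generic and Random Oracles

An oracle $E$ is *1-generic* if, for every r.e. set $U$ of strings, some prefix of $E$ either belongs to $U$ or has no extension in $U$. It is *2-random* if it is Martin-Löf random relative to $K$. For both kinds of oracle, the first necessary condition of Proposition 5.2 is also sufficient. The random case uses two standard devices, Kučera's lower bound on the measure of classes containing a random set and the majority argument; see [9].

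**Proposition 6.1.** *Let $E$ be 1-generic or 2-random. For every oracle $F$,*

$$E\sqsubseteq F\iff H_2(E)\subseteq H_2(F).$$

*In particular, $E$ is trivial iff every member of $H_2(E)$ has a $K$-recursive majorant.*

**Proof.** Necessity is Proposition 5.2. Assume $H_2(E)\subseteq H_2(F)$ and let $\Phi^E$ solve $w$ with threshold function $b$. Call $m$ *adequate for $i$* if

$$(\exists e\le m)(\forall n\ge m)(\forall j)\ [\,\varphi_e(n,j){\downarrow}\ge w(i,n,j)\,].$$

This is a $\Pi^0_2$ condition, and it is preserved when $m$ is increased. It is shown below that $E'$ can find an adequate number for each $i$.

Granting this, the function giving the least adequate number lies in $H_2(E)$, and hence in $H_2(F)$. So $F'$ finds an adequate $m$ for each $i$. Using $K$, discard every $e\le m$ for which $\varphi_e(n,j){\downarrow}<w(i,n,j)$ for some $n\ge m$ and some $j$. Run the remaining programs in parallel and take the first output. For $n\ge m$ this procedure halts with a bound on $w(i,n,j)$. By Proposition 2.4, $F$ solves $w$.

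It remains to find, using $E'$, a program without oracle which bounds $w(i,n,j)$ for all $n\ge b(i)$ and all $j$. The maximum of its index and $b(i)$ is then adequate. Let $U=U_{i,b(i)}$ be as in (3).

**Case 1: $E$ is 1-generic.** Since $E$ avoids $U$, some $\theta\preceq E$ has no extension in $U$, and $E'$ can find one. The program searches for an $\eta\succeq\theta$ with $\Phi^\eta(i,n,j){\downarrow}$ and outputs that value. It halts because $\Phi^E$ is total. Its output is a bound because $\eta\notin U$.

**Case 2: $E$ is 2-random.** Let $\mu$ be the uniform measure. Let $P_{i,m}$ consist of the oracles $X$ which avoid $U_{i,m}$ and make $\Phi^X$ total. These sets are uniformly $\Pi^0_2$. So each is the intersection of a decreasing sequence of effectively open sets, whose measures are uniformly $K$-recursive reals.

Given $c,i,m$, search with $K$ for a member of this sequence of measure less than $2^{-c-\langle i,m\rangle-1}$. Put the first one found, if any, into $V_c$. Then $\mu(V_c)\le 2^{-c}$, and the sets $V_c$ form a Martin-Löf test relative to $K$. Fix $c$ with $E\notin V_c$. As $E\in P_{i,b(i)}$, for every $i$,

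$$\mu(P_{i,b(i)})\ge\delta_i,\qquad\text{where }\delta_i=2^{-c-\langle i,b(i)\rangle-1}.$$

Let $O$ be the open set generated by $U$. Using $E'$, compute $\delta_i$ and a clopen set $C\subseteq O$ with $\mu(O-C)<\delta_i/2$. On input $(n,j)$, the program enumerates strings $\eta$ with $\Phi^\eta(i,n,j){\downarrow}$ until the clopen set $Z$ they generate satisfies $\mu(Z-C)>\delta_i/2$. It outputs the largest value seen.

The program halts because $P_{i,b(i)}$ is disjoint from $C$ and has measure at least $\delta_i$. Since $Z\not\subseteq O$, one of the enumerated strings is outside $U$. For $n\ge b(i)$, its value is at least $w(i,n,j)$. ∎

**Example 6.2.** *If $E$ is high and either 1-generic or 2-random, then $E\sqsubseteq F$ iff $F$ is high.*

**Proof.** Every $\Sigma^0_2$-height is $K'$-recursive, and the entry function of $K'$ is one of them. So $H_2(X)$ contains all $\Sigma^0_2$-heights iff $X$ is high. Apply Proposition 6.1. ∎

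An oracle is *weakly 2-random relative to $K$* if it belongs to no null set of oracles which is $\Pi^0_2$ relative to $K$. The last result uses two known facts.

- Kautz showed that $E'\equiv_T E\oplus K$ for every 2-random $E$; see [9].
- Hirschfeldt and Miller showed that for every null $\Sigma^0_3$ set of oracles, some nonrecursive r.e. set is recursive in all its Martin-Löf random members [9, Theorem 7.2.11]. By relativization, if $E$ is 2-random but not weakly 2-random relative to $K$, then $E\oplus K$ computes a set $C\not\le_T K$ which is r.e. in $K$.

**Proposition 6.3.** *A 2-random oracle is trivial iff it is weakly 2-random relative to $K$. In particular, the trivial oracles have measure $1$.*

**Proof.** Let $E$ be 2-random. If it is not weakly 2-random relative to $K$, take $C$ as above. The entry function of $C$ lies in $H_2(E)$ and has no $K$-recursive majorant. So $E$ is not trivial.

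Otherwise let $h\in H_2(E)$, and choose $\Psi$ such that $\Psi^{E\oplus K}$ majorizes $h$. The set of all $X$ for which $\Psi^{X\oplus K}$ is total and majorizes $h$ is $\Pi^0_2$ relative to $K$. It contains $E$ and hence has positive measure. By the Lebesgue density theorem, it fills more than half of some basic clopen set $Z$.

Given $i$, use $K$ to enumerate halting computations $\Psi^{X\oplus K}(i)$ until their finite conditions on $X$ cover more than half of $Z$. One of these computations has a value at least $h(i)$. So the largest value found defines a $K$-recursive majorant of $h$. By Proposition 6.1, $E$ is trivial.

Finally, almost every oracle has both randomness properties. ∎

## 7 Conclusion

For uniformly r.e. classes, clustering, learning and bounding impose the same demands on an oracle. The known characterization of the maximal oracles is one instance of this correspondence, and the characterization of the trivial oracles by domination is another consequence. For an arbitrary pair of oracles, the comparison in Property 3.2 quantifies over all bounding problems. Sections 5 and 6 replace it by more explicit conditions when the weaker oracle is comparable with $K$, 1-generic or 2-random. Whether a similarly explicit condition covers all oracles is left open.
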